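# The Exact Learning Curve of Latent Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be learned about a latent tree model with $n$ observed variables and unknown structure from $\alpha\log n$ samples. Known guarantees in this regime require $\alpha$ to be a sufficiently large constant. We determine the optimal performance at every $\alpha$, for every bounded-degree model whose inner transition probabilities are bounded away from zero. It is governed by the partition of the variables that minimizes $\sum_S(\alpha H(X_S)+|S|-1)$. Dependence inside its blocks can be learned in polynomial time. Dependence between blocks cannot be learned, even when the model is known up to the names of its variables. This gives the exact Kullback–Leibler learning curve and, for nonsingular models, the sharp sample threshold for almost exact recovery of the tree.

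## 1. Introduction

Latent tree models explain the dependence among many observed variables by a tree of hidden ones. They include hidden Markov models, phylogenetic models, tree models observed through noise, and simple hierarchical generative models; see [7, 9] and references therein. In high dimensions the main difficulty is that the tree is unknown. There are $e^{\Theta(n\log n)}$ binary trees with $n$ leaves, so the natural scale for the sample size is $\log n$.

Much work has gone into deciding when $O(\log n)$ samples suffice to recover the tree. They do for nonsingular models of bounded depth [9, 14]. For deep trees they do in the Kesten–Stigum regime of the binary symmetric model [11, 19, 20], and somewhat beyond that regime for symmetric models with many states [21]. These results determine the sample size only up to a constant factor. They leave open where the information-theoretic limit lies, what can be learned below it, and whether an efficient algorithm can reach it.

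The aim of this paper is to answer these three questions for prediction and for almost exact recovery. Let $\mathcal P_\alpha$ be a partition of the observed variables minimizing
$$\sum_{S\in\mathcal P}\big(\alpha H(X_S)+|S|-1\big).$$
Our first main result is Theorem 4.4. It says that with $\alpha\log n$ samples the optimal Kullback–Leibler risk is that of the product of the true marginals on the blocks of $\mathcal P_\alpha$. The upper bound is attained, to any fixed accuracy, by a polynomial-time algorithm that is not given the model. The lower bound holds for each model separately. No rank condition is needed.

The same partition describes structure learning. Theorem 5.3 shows that a dependent pair of variables can be found essentially if and only if it lies in one block. Theorem 5.4 gives the sharp threshold for recovering the tree up to a vanishing number of rearrangements per leaf. On the complete binary tree the learning curve is a staircase, with one step per level (Corollary 5.5). The recovery threshold there is $(\log n)/I_\infty$, where $I_\infty$ is the limiting mutual information between two sibling subtrees. This quantity is positive exactly when ancestral reconstruction is possible. We do not determine the constant for *exact* recovery, and the degree of our polynomial running time depends on the accuracy.

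The partitions $\mathcal P_\alpha$ are not new. They form the principal sequence of partitions of Narayanan [23], proposed for clustering in [22] and developed for entropy by Chan et al. [8]. Raman and Varshney [24] used the empirical version to cluster and register images. What we add is that this sequence is the exact limit of statistical learning.

The closest sharp results we know concern other models. Almost exact alignment of two databases becomes possible when the mutual information between matching records passes $\log n$ [12, 26], and our counting arguments extend the typicality arguments used there. Sharp thresholds are known for hidden nearest neighbor graphs [13], and staircase curves for planted subgraphs [17]. In both, the edge observations are conditionally independent. For hierarchical data, Cagnetta and Wyart [6] predicted stepwise learning curves, and [16, 25] prove sample bounds. There the tree is known and the production rules are learned.

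Section 2 states the problem. Section 3 develops the properties of $\mathcal P_\alpha$ that we need. We derive the learning curve in Section 4, and treat the tree and several examples in Section 5. Section 6 extends the learning curve to hidden Markov random fields with cycles. Several partitions appear, and we list them for reference:

- $\mathcal P_\alpha$: an optimal partition at sample size $\alpha\log n$;
- $\mathcal B_K$: the partition obtained by cutting the tree into pieces with at most $K$ vertices;
- $\mathcal P^K_\alpha$: an optimal partition among those refining $\mathcal B_K$.

## 2. Problem formulation

### 2.1. Latent tree models

Let $T$ be a tree with leaves $[n]=\{1,\dots,n\}$, and let $Y=(Y_v)$ be a finite-valued random vector that is Markov with respect to $T$. We observe only the leaf variables $X=(X_1,\dots,X_n)\in[r]^n$, where $r\ge2$. Their distribution is $P$, with marginals $P_S$. We write $P^{uv}$ for the matrix of the joint distribution of $(Y_u,Y_v)$. Fix $\Delta\ge3$ and $\beta>0$, and assume:

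- **(A0)** $T$ has at most $2n$ vertices, each of degree at most $\Delta$.
- **(A1)** If $uv$ is an edge and neither endpoint is a leaf, all entries of $P^{uv}$ are at least $\beta$.

Denote this class by $\mathcal M_n$. For $n>\Delta$, every hidden variable has at most $1/\beta$ states, each of probability at least $\beta$. The transition matrices may vary between edges and may be singular. Those on terminal edges are arbitrary.

**Remark 2.1.** A tree model whose vertices are all observed, exactly or through independent noise, becomes a latent tree model when each observation is attached to its vertex as a new leaf [7]. So these models are covered too.

### 2.2. Samples and labels

The data form a table with $n$ columns and $m=\lfloor\alpha\log n\rfloor$ independent rows drawn from $P$. Logarithms are natural.

A lower bound cannot hold for a single $P$, because an estimator could simply output it. We therefore hide the labels. For a permutation $\sigma$, let $P^\sigma$ be the model in which leaf $i$ is renamed $\sigma(i)$. In the *shuffled experiment*, $\sigma$ is uniformly random, the rows are drawn from $P^\sigma$, and the estimator may depend on $P$. A lower bound in this experiment is also a minimax lower bound over any class containing all relabellings of $P$.

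All terms $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with the other parameters fixed, and are uniform over $\mathcal M_n$. The letter $C$ denotes a constant that does not depend on $n$, on $P$, or on the block size $K$ introduced below.

## 3. Link to entropy clustering

### 3.1. The principal partition

For sets of leaves write $H(S)$, $H(S\mid S')$ and $I(S;S')$ for the entropies and mutual information of the corresponding variables. If $\mathcal Q$ is a partition of $S$, put
$$H(\mathcal Q)=\sum_{A\in\mathcal Q}H(A),\qquad \mathrm{TC}(\mathcal Q)=H(\mathcal Q)-H(S)=\mathrm{KL}\Big(P_S\,\Big\|\bigotimes_{A\in\mathcal Q}P_A\Big).$$
By data processing, the total correlation $\mathrm{TC}$ does not increase when the blocks are replaced by subsets. A hat denotes the same quantity for an empirical distribution.

**Definition 3.1.** The *cost* of a partition $\mathcal P$ of $[n]$ is
$$\Phi_\alpha(\mathcal P)=\alpha H(\mathcal P)+n-|\mathcal P|.$$
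Let $\mathcal P_\alpha$ be any minimizer, and set
$$F(\alpha)=\Phi_\alpha(\mathcal P_\alpha),\qquad e(\alpha)=\tfrac1n\mathrm{TC}(\mathcal P_\alpha).$$
A set $S$ is *$\alpha$-cohesive* if $\alpha\,\mathrm{TC}(\mathcal Q)\ge|\mathcal Q|-1$ for every partition $\mathcal Q$ of $S$.

Merging a family $\mathcal U$ of blocks changes the cost by
$$|\mathcal U|-1-\alpha\,\mathrm{TC}(\mathcal U).\tag{1}$$
In particular, the blocks of $\mathcal P_\alpha$ are $\alpha$-cohesive. The next lemma is a quantitative form of the known nesting of principal partitions [8, 23].

**Lemma 3.2.** *Let $a<a'$. If an $a$-cohesive set $S$ meets $t$ blocks of a partition, merging them lowers $\Phi_{a'}$ by at least $(t-1)(a'/a-1)$. Hence $S$ lies in one block of $\mathcal P_{a'}$, the partition $\mathcal P_a$ refines $\mathcal P_{a'}$, and $e$ is non-increasing.*

*Proof.* The total correlation of the $t$ blocks is at least that of their intersections with $S$, which is at least $(t-1)/a$. Now apply (1). ∎

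### 3.2. Locality in latent trees

Distances below count edges of $T$. By (A0), at most $\Delta^{L+1}$ vertices lie within distance $L$ of any vertex. We need two more properties.

**Lemma 3.3.** *For every $k$ and $\eta>0$ there is $L=L(k,\eta)$ with the following property. If the sets $A_1,\dots,A_t$ contain at most $k$ leaves in total and are at pairwise distance greater than $L$, then pointwise*
$$P_{A_1\cup\dots\cup A_t}\le e^\eta\,P_{A_1}\otimes\dots\otimes P_{A_t}.$$

*Proof.* By (A1), each inner transition matrix contracts total variation by a factor $1-\beta$. So for inner vertices $u,v$ at distance $\ell$,
$$\left|\frac{\mathbb P(y_u,y_v)}{\mathbb P(y_u)\mathbb P(y_v)}-1\right|\le\frac{(1-\beta)^\ell}{\beta}.\tag{2}$$

Let $A=\bigcup_iA_i$. The subtree spanned by $A$ consists of at most $2k$ unbranched segments. Call a segment long if its length exceeds $L/(2k)$. Suppose a long segment divides a set $U\subseteq A$ into $U_1$ and $U_2$. For large $L$, inequality (2) and the Markov property show that $P_U$ and $P_{U_1}\otimes P_{U_2}$ are within a factor $e^{\eta/(2k)}$ of each other.

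Removing all long segments divides $A$ into at most $k$ groups. Each has diameter at most $L$ and so lies in a single $A_i$. Fewer than $k$ divisions turn $P_A$ into the product of the group marginals. The same is true of $\bigotimes_iP_{A_i}$. Comparing the two gives the claim. ∎

**Lemma 3.4.** *There is $C_0=C_0(r,\Delta,\beta)$ such that the following holds for $\Delta\le K\le n$, with $\delta_K=C_0/K$. One can cut at most $\delta_Kn$ edges of $T$ so that every component has at most $K$ vertices. The resulting partition $\mathcal B_K$ of the leaves has at most $\delta_Kn$ blocks, and*
$$\mathrm{TC}(\mathcal B_K)\le\sum_{B\in\mathcal B_K}I(B;B^c)\le\delta_Kn.\tag{3}$$

*Proof.* Root $T$ and let $q=\lfloor K/\Delta\rfloor$. Repeatedly detach a minimal rooted subtree with at least $q$ remaining vertices. It has at most $1+\Delta(q-1)\le K$ vertices, and there are at most $2n/q$ cuts.

The first inequality in (3) follows from the chain rule. For the second, $B$ is separated from $B^c$ by the endpoints of cut edges in its component. Each endpoint has entropy at most $\log\max(r,1/\beta)$, and each cut edge is counted at most twice. ∎

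### 3.3. Reduction to bounded blocks

The blocks of $\mathcal P_\alpha$ may be far too large to estimate from $O(\log n)$ samples. We show that bounded blocks do almost as well. Let $\mathcal P_\alpha^K$ minimize $\Phi_\alpha$ among the partitions refining $\mathcal B_K$. Its blocks have size at most $K$, and by (1) they are $\alpha$-cohesive.

**Proposition 3.5.** $F(\alpha)\le\Phi_\alpha(\mathcal P^K_\alpha)\le F(\alpha)+\alpha\delta_Kn$.

*Proof.* Only the second inequality needs proof. Note that $\Phi_\alpha(\mathcal P)=n+\sum_{S\in\mathcal P}(\alpha H(S)-1)$.

Call $S\in\mathcal P_\alpha$ crossing if it meets several blocks of $\mathcal B_K$. For such $S$, let $S_1$ be its intersection with one of these blocks, and let $S_2=S\setminus S_1$. Cohesion gives $\alpha I(S_1;S_2)\ge1$. Therefore
$$\alpha H(S)-1\ \ge\ \alpha H(S_1\mid S_2)+\alpha H(S_2\mid S_1)\ \ge\ \alpha\sum_{B\in\mathcal B_K}H(S\cap B\mid B^c).$$
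The last step uses the chain rule and the fact that conditioning reduces entropy.

Let $U$ be the union of the crossing blocks. Summing over them and using (3),
$$\sum_{S\text{ crossing}}(\alpha H(S)-1)\ \ge\ \alpha\sum_BH(U\cap B\mid B^c)\ \ge\ \alpha\sum_BH(U\cap B)-\alpha\delta_Kn.$$
So replacing the crossing blocks by the nonempty sets $U\cap B$ raises the cost by at most $\alpha\delta_Kn$. The new partition refines $\mathcal B_K$. ∎

## 4. Learning the distribution

### 4.1. The entropy of a shuffled sample

With few samples, distant variables can look dependent by chance. One estimate of this effect drives both the algorithm and the lower bound. The *$L$-components* of a set of leaves are its connected components when leaves at distance at most $L$ are joined.

**Lemma 4.1.** *Let $L=L(k,\eta)$. There are $O(n^t)$ tuples of at most $k$ distinct leaves with exactly $t$ $L$-components. If $\mathcal Q$ is the partition of such a tuple into its $L$-components, then for a table with $m$ rows and every $s$,*
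$$\mathbb P\big(\widehat{\mathrm{TC}}(\mathcal Q)\ge s\big)\le(m+1)^{r^k}e^{-m(s-\eta)}.$$

*Proof.* Choose one leaf in each component. Every other leaf is within distance $kL$ of a chosen one, which gives the count.

For the tail bound we use the method of types [10]. There are at most $(m+1)^{r^k}$ empirical distributions $q$. Under $Q=\bigotimes_{A\in\mathcal Q}P_A$, each has probability at most $e^{-m\mathrm{KL}(q\|Q)}$. Moreover, $\mathrm{KL}(q\|Q)$ is at least the total correlation of $\mathcal Q$ under $q$. By Lemma 3.3, passing from $Q$ to $P$ costs a factor of at most $e^{\eta m}$. ∎

Let $Z_m$ be the table with $m$ rows in the shuffled experiment.

**Theorem 4.2.** *For $m=\lfloor\alpha\log n\rfloor$,*
$$H(Z_m)=F(\alpha)\log n+o(n\log n).$$

*Proof.* For the upper bound we give a prefix-free description of $Z_m$. Put $\mathcal P'=\mathcal P_\alpha^K$. First describe the partition $\sigma(\mathcal P')$ of the columns. Mark the first column of each block, and let every other column point to the first column of its block. This takes $(n-|\mathcal P'|)\log n+O(n)$ nats.

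Next, for each block $S$, give its empirical distribution and then the index of its subtable among all subtables with that distribution. This takes at most $m\widehat H(S)+O(\log m)$ nats. Since $\mathbb E\widehat H(S)\le H(S)$, the expected total is at most
$$\Phi_\alpha(\mathcal P')\log n+o(n\log n).$$
Apply Proposition 3.5 and let $K$ be arbitrarily large.

For the lower bound we start from
$$H(Z_m)=\log n!+mH([n])-H(\sigma\mid Z_m).\tag{4}$$
Fix $K$ and $\eta>0$. For $B\in\mathcal B_K$, let $\mathcal L_B$ be the set of injective maps $u$ from $B$ to the columns such that
$$|\widehat H(u(A))-H(A)|\le\eta\quad\text{for all }A\subseteq B.$$
This set is a function of $Z_m$, and it contains $\sigma|_B$ with probability $1-o(1)$. There are at most $n^K$ maps in all. Conditioning on whether $\sigma|_B\in\mathcal L_B$ and applying Jensen's inequality gives
$$H(\sigma|_B\mid Z_m)\le\log(1+\mathbb E|\mathcal L_B|)+o(\log n).\tag{5}$$

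The size of $\mathcal L_B$ is unchanged by permuting columns, so we may compute it with $\sigma$ equal to the identity. Let $L=L(K,\eta)$. The $L$-components of $u(B)$ pull back to a partition $\mathcal Q$ of $B$. If $u\in\mathcal L_B$, their empirical total correlation is at least $\mathrm{TC}(\mathcal Q)-(K+1)\eta$. Lemma 4.1 now gives
$$\frac{\log(1+\mathbb E|\mathcal L_B|)}{\log n}\le\max_{\mathcal Q}\big\{|\mathcal Q|-\alpha H(\mathcal Q)+\alpha H(B)\big\}+\alpha(K+2)\eta+o(1).$$
The added $1$ on the left is harmless, since the maximum is at least $1$. Summed over $B$, these maxima equal
$$n-\Phi_\alpha(\mathcal P^K_\alpha)+\alpha H(\mathcal B_K)\ \le\ n-F(\alpha)+\alpha H([n])+\alpha\delta_Kn.$$
Bound $H(\sigma\mid Z_m)$ by the sum of (5) over $B$ and substitute in (4). We obtain
$$\frac{H(Z_m)}{\log n}\ge F(\alpha)-\alpha\delta_Kn-\alpha(K+2)\eta n-o(n).$$
It remains to take $K$ large and then $\eta$ small. ∎

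### 4.2. The algorithm

The algorithm has two parameters, $\alpha_0\in(0,\alpha)$ and $K$. Let $\alpha_0<\alpha_1<\alpha_2<\alpha$ be equally spaced, and put
$$\eta=\tfrac12(1/\alpha_2-1/\alpha),\qquad L=L(K,\eta),\qquad D=\Delta^{KL+1}.$$

1. Reserve $m'=\lceil\sqrt m\rceil$ rows.
2. *Accept* each set of at most $K$ leaves that is $\alpha_2$-cohesive for the empirical distribution of the other rows.
3. Join two leaves if they belong to a common accepted set. Delete all edges at vertices of degree greater than $D$. Call the resulting graph $G$.
4. Let $\mathrm{pa}(i)$ be the neighbors of $i$ in $G$ with smaller labels. Output $\widehat P(x)=\prod_i\widehat p_i(x_i\mid x_{\mathrm{pa}(i)})$, where $\widehat p_i$ is the add-one estimate from the reserved rows.

The running time is $n^{K+O(1)}$. Call a leaf *bad* if it belongs to an accepted set with several $L$-components, or if its block in $\mathcal P^K_{\alpha_1}$ is not accepted.

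**Lemma 4.3.** *The expected number of bad leaves is $o(n)$. Every block of $\mathcal P^K_{\alpha_1}$ without bad leaves is a clique of $G$. Every neighbor in $G$ of a leaf that is not bad lies within distance $KL$ of it in $T$.*

*Proof.* An accepted set with $t\ge2$ components has empirical total correlation at least $(t-1)/\alpha_2$ across them. By Lemma 4.1, the expected number of such sets is at most
$$n^{\,t-(t-1)\alpha/\alpha_2+\alpha\eta+o(1)}\le n^{1-\alpha\eta+o(1)}.$$
A block of $\mathcal P^K_{\alpha_1}$ is $\alpha_1$-cohesive and has bounded size. Since $\alpha_1<\alpha_2$, it is accepted with probability $1-o(1)$. This proves the first claim.

If a leaf is not bad, all accepted sets containing it have diameter at most $KL$. So its degree before the deletions in step 3 is at most $D$. The other two claims follow. ∎

### 4.3. The learning curve

**Theorem 4.4.** *Let $0<\varepsilon<\alpha$ and $m=\lfloor\alpha\log n\rfloor$. There are $K$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $P\in\mathcal M_n$.*

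*(i) The algorithm with parameters $\alpha_0=\alpha-\varepsilon$ and $K$ satisfies*
$$\tfrac1n\,\mathbb E\,\mathrm{KL}(P\|\widehat P)\le e(\alpha-\varepsilon)+\varepsilon.$$

*(ii) In the shuffled experiment, every estimator $\widetilde P$ satisfies*
$$\tfrac1n\,\mathbb E\,\mathrm{KL}(P^\sigma\|\widetilde P)\ge e(\alpha+\varepsilon)-\varepsilon.$$

*Proof.* (i) We use the inequality $\mathbb E(N+1)^{-1}\le((s+1)p)^{-1}$ for $N\sim\mathrm{Bin}(s,p)$. With Jensen's inequality, it shows that the add-one estimate on $r$ symbols from $s$ observations has expected divergence at most $(r-1)/(s+1)$. Applying it again to the count of each parent configuration gives, for a fresh row $X$,
$$\mathbb E\big[-\log\widehat p_i(X_i\mid X_{\mathrm{pa}(i)})\ \big|\ G\big]\le H(i\mid\mathrm{pa}(i))+\frac{r^{D+1}}{m'+1}.$$

If $S$ is a clique of $G$, the chain rule gives $\sum_{i\in S}H(i\mid\mathrm{pa}(i))\le H(S)$. Writing $\mathcal P'=\mathcal P^K_{\alpha_1}$, Lemma 4.3 therefore yields
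$$\mathbb E\,\mathrm{KL}(P\|\widehat P)\le H(\mathcal P')-H([n])+o(n).$$

By Proposition 3.5, $\Phi_{\alpha_1}(\mathcal P')\le\Phi_{\alpha_1}(\mathcal P_{\alpha_0})+\alpha_1\delta_Kn$. Also $\Phi_{\alpha_0}(\mathcal P')\ge\Phi_{\alpha_0}(\mathcal P_{\alpha_0})$. Subtracting,
$$(\alpha_1-\alpha_0)\big(H(\mathcal P')-H(\mathcal P_{\alpha_0})\big)\le\alpha_1\delta_Kn.$$
This proves (i) for large $K$.

(ii) The expected log loss of any estimator on a new row is at least the conditional entropy of that row given $Z_m$. Hence
$$\mathbb E\,\mathrm{KL}(P^\sigma\|\widetilde P)\ge H(Z_{m+1})-H(Z_m)-H([n]).$$
The rows are exchangeable, so the increments of $H(Z_m)$ are non-increasing in $m$. With $m_+=\lfloor(\alpha+\varepsilon)\log n\rfloor$, Theorem 4.2 gives
$$H(Z_{m+1})-H(Z_m)\ge\frac{H(Z_{m_+})-H(Z_m)}{m_+-m}=\frac{F(\alpha+\varepsilon)-F(\alpha)}{\varepsilon}+o(n).$$
Finally, $F(\alpha)\le\Phi_\alpha(\mathcal P_{\alpha+\varepsilon})=F(\alpha+\varepsilon)-\varepsilon H(\mathcal P_{\alpha+\varepsilon})$. So the last quotient is at least $H(\mathcal P_{\alpha+\varepsilon})$. ∎

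If the functions $e$ converge along a sequence of models, the optimal risk per variable thus converges to the same limit at each of its continuity points.

## 5. Learning the tree

### 5.1. Which dependencies can be found

Fix $\kappa>0$ and call a pair of leaves *dependent* if $I(i;j)\ge\kappa$. By Lemma 3.3, dependent pairs are at bounded distance. So each leaf lies in at most $C$ of them, and at most $C$ of them have a given edge on their path. By Lemma 3.4, at most $Cn/K$ dependent pairs are separated by $\mathcal B_K$.

The next two lemmas show that $\mathcal P^K_\alpha$ approximates the principal partition in structure as well as in cost.

**Lemma 5.1.** *Fix $a>0$, and let $\mathcal A$ be a family of blocks of $\mathcal P^K_a$. At most $C(n/K+|\mathcal A|\sqrt K)$ dependent pairs join two different members of $\mathcal A$.*

*Proof.* Let $S\ne S'$ be blocks of $\mathcal P^K_a$ inside the same $B\in\mathcal B_K$. Merging them cannot lower the cost, so $I(S;S')\le1/a$. Choose $k$ with $k\kappa-2>1/a$.

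Suppose that $k$ dependent pairs $(i_s,j_s)\in S\times S'$ are at pairwise distance greater than $L(k,1)$. By Lemma 3.3, the leaves $i_1,\dots,i_k$ have total correlation at most $1$, and so do $j_1,\dots,j_k$. Then
$$I(S;S')\ge\sum_s\big(H(i_s)+H(j_s)-H(\{i_s,j_s\})\big)-2\ge k\kappa-2,$$
a contradiction. Each dependent pair is within distance $L(k,1)$ of only boundedly many others. By greedy selection, at most $C$ dependent pairs therefore join $S$ to $S'$.

If $B$ contains $t_B$ members of $\mathcal A$, it contributes at most $C\min(t_B^2,K)\le Ct_B\sqrt K$ pairs. Sum over $B$ and add the pairs separated by $\mathcal B_K$. ∎

**Lemma 5.2.** *Fix $a<a'$. At most $Cn/K$ merges of two blocks turn $\mathcal P^K_{a'}$ into a partition that is refined by $\mathcal P_a$.*

*Proof.* Go through the blocks $S$ of $\mathcal P_a$, each time merging all current blocks that meet $S$. By Lemma 3.2, the cost $\Phi_{a'}$ falls by at least $a'/a-1$ per block lost. By Proposition 3.5, it can fall by at most $a'\delta_Kn$ in total. ∎

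**Theorem 5.3.** *Let $0<\varepsilon<\alpha$ and $m=\lfloor\alpha\log n\rfloor$. There are $K$ and $\zeta>0$ such that the following hold for large $n$ and all $P\in\mathcal M_n$.*

*(i) Run the algorithm with $\alpha_0=\alpha-\varepsilon$. In expectation, $G$ misses at most $\varepsilon n$ of the dependent pairs that lie within blocks of $\mathcal P_{\alpha-\varepsilon}$.*

*(ii) In the shuffled experiment, let an estimator list at most $n^{1+\zeta}$ pairs. In expectation, after relabelling by $\sigma^{-1}$, its list contains at most $\varepsilon n$ dependent pairs separated by $\mathcal P_{\alpha+\varepsilon}$.*

*Proof.* (i) Apply Lemma 5.2 to $\alpha_0<\alpha_1$. Let $\mathcal A$ consist of the blocks of $\mathcal P^K_{\alpha_1}$ involved in a merge, so $|\mathcal A|\le Cn/K$. A pair within a block of $\mathcal P_{\alpha_0}$ either lies within a block of $\mathcal P^K_{\alpha_1}$ or joins two members of $\mathcal A$. By Lemma 4.3, $G$ misses $o(n)$ pairs of the first kind in expectation. By Lemma 5.1, at most $Cn/\sqrt K$ dependent pairs are of the second kind.

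(ii) We may assume that the estimator is deterministic. Put $a=\alpha+\varepsilon/2$, $m_+=\lfloor a\log n\rfloor$, $\mathcal P'=\mathcal P^K_a$ and $\zeta=1/K$. By Lemma 3.2, $\mathcal P'$ refines $\mathcal P_{\alpha+\varepsilon}$.

Join two blocks of $\mathcal P'$ if they lie in the same block of $\mathcal B_K$ and a listed dependent pair connects them. Choose a spanning forest of this graph, with $\mu$ edges. Merging along the forest produces blocks of size at most $K$, and each merge lowers the sum of the block entropies by at least $\kappa$.

We now use the list to compress $Z_{m_+}$.

- Describe $\sigma(\mathcal P')$ and the first $m$ rows as in the proof of Theorem 4.2. The decoder can then compute the list.
- Specify the at most $n$ listed pairs that form the forest. This takes $\zeta n\log n+O(n)$ nats.
- Describe the remaining rows using the merged blocks.

Given $\sigma$, the remaining rows are independent of the forest. So the expected length is at most
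$$\Phi_a(\mathcal P')\log n+\zeta n\log n-(m_+-m)\kappa\,\mathbb E\mu+o(n\log n).$$
It is also at least $H(Z_{m_+})$. Theorem 4.2 and Proposition 3.5 give $\mathbb E\mu\le Cn/K+o(n)$.

Every listed dependent pair separated by $\mathcal P'$ is either separated by $\mathcal B_K$ or joins two of the at most $2\mu$ blocks touched by the forest. By Lemma 5.1, there are at most $Cn/\sqrt K+o(n)$ such pairs in expectation. Taking $K$ large proves both parts. ∎

### 5.2. The threshold for almost exact recovery

To identify the topology we add the usual rank condition.

- **(A2)** All inner vertices have degree three, all variables have $r$ states, and $|\det P^{uv}|\ge\beta$ on every edge.

Let $P^{uu}$ be the diagonal matrix of the marginal of $Y_u$. The log-determinant distance
$$d_{uv}=-\log\frac{|\det P^{uv}|}{\sqrt{\det P^{uu}\det P^{vv}}}$$
is additive along paths [27]. Under (A1) and (A2), every edge has length at most $\log(1/\beta)$. Inner edges have length at least $-\log(1-\beta)$, because their transition matrices have determinant at most $1-\beta$ in absolute value. Hadamard's inequality gives $\det P^{ii}\ge\beta$, so leaves at most $R$ edges apart satisfy $|\det P^{ij}|\ge\beta^{R+1}$.

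This has two consequences. First, such *$R$-near* pairs are dependent for some $\kappa=\kappa(R)>0$, by compactness. Second, consider any set of leaves of bounded diameter. The four-point test [5, 14], applied to distances estimated from the reserved rows, recovers its induced topology with probability $1-o(1)$.

For binary trees $T$ and $T'$, an *agreement partition* is a partition of the leaves whose blocks span vertex-disjoint subtrees in each tree and induce the same topologies in both. Let $\rho(T,T')$ be the least number of blocks in one. By [1], $\rho-1$ is the number of tree bisection and reconnection moves needed to turn $T$ into $T'$.

**Theorem 5.4.** *Let $P_n\in\mathcal M_n$ be a sequence of models satisfying (A2), and put*
$$\alpha^*=\inf\{\alpha:\ |\mathcal P_\alpha(P_n)|=o(n)\},$$
*with $\inf\emptyset=\infty$. Let $m=\lfloor\alpha\log n\rfloor$.*

*(i) If $\alpha>\alpha^*$, then for every $\varepsilon>0$ a polynomial-time algorithm achieves $\mathbb E\rho(T,\widehat T)\le\varepsilon n$ for all large $n$.*

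*(ii) If $\alpha<\alpha^*$, then in the shuffled experiment no estimator has expected distance $\rho$ of order $o(n)$ from the relabelled tree.*

*Proof.* (i) Fix $R\ge\Delta$ and $\alpha_0\in(\alpha^*,\alpha)$, and compute $G$. Lemma 5.2 gives
$$|\mathcal P^K_{\alpha_1}|\le|\mathcal P_{\alpha_0}|+Cn/K=Cn/K+o(n).$$
Apply Lemma 5.1 to all blocks of $\mathcal P^K_{\alpha_1}$, and then Lemma 4.3. In expectation, $G$ misses at most $Cn/\sqrt K+o(n)$ of the $R$-near pairs, where $C$ depends on $R$.

Next we divide $G$ into bounded parts by the greedy method of [15]. Fix $\delta>0$. Apart from edges at bad leaves, the edges of $G$ join leaves at distance at most $KL$. So for a large constant $K'$, with probability $1-o(1)$, the partition $\mathcal B_{K'}$ separates at most $\delta^2n$ edges of $G$.

Repeatedly remove a connected set $S$ of at most $K'$ vertices that has at most $\delta|S|$ edges to the other remaining vertices. Let $U$ be what remains when no such set exists. Divide $U$ along $\mathcal B_{K'}$ and then into connected components. Every resulting set fails the test, so $\delta|U|\le2\delta^2n$. Make the vertices of $U$ singleton parts. At most $(1+2D)\delta n$ edges of $G$ now join different parts.

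Estimate a binary topology on each part from the reserved rows. Parts without bad leaves have diameter at most $K'KL$. Hence the incorrect parts cover $o(n)$ leaves in expectation. Connect the estimated trees arbitrarily into a binary tree $\widehat T$ in which the parts span disjoint subtrees.

Keep each block of $\mathcal B_R$ that lies inside a correct part, and break the other blocks into singletons. This is an agreement partition for $T$ and $\widehat T$. A block of $\mathcal B_R$ that meets two parts contains an $R$-near pair separated by them. Therefore
$$\mathbb E\rho(T,\widehat T)\le\frac{C_0n}{R}+R\Big(\frac{C}{\sqrt K}+(1+2D)\delta\Big)n+o(n).$$
Choose $R$, then $K$, then $\delta$.

(ii) Suppose such an estimator exists, and use the original labels throughout. Take a smallest agreement partition, with $k$ blocks. In either tree, call an inner vertex a *defect* unless it has degree three in the subtree spanned by some block. A block $S$ accounts for at least $|S|-2$ inner vertices that are not defects. So each tree has at most $2k$ defects.

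Let $i,j$ be $R$-near in $T$, and suppose that in neither tree is there a defect within distance $R$ of $i$. The path from $i$ to $j$ in $T$ then lies in the subtree of one block, and has the same length in its induced topology. The corresponding path in $\widehat T$ could be longer only by passing through defects, the first of which would be within distance $R$ of $i$. Thus $i,j$ are $R$-near in $\widehat T$.

It follows that the $O(n)$ pairs that are $R$-near in $\widehat T$ include all but $O(k)$ of those that are $R$-near in $T$. Fix $a\in(\alpha,\alpha^*)$. Since $\mathbb Ek=o(n)$, Theorem 5.3(ii) with arbitrarily small $\varepsilon$ shows that $\mathcal P_a$ separates only $o(n)$ of the $R$-near pairs.

A block of $\mathcal B_R$ meeting $t$ blocks of $\mathcal P_a$ contains at least $t-1$ such pairs. So $|\mathcal P_a|\le C_0n/R+o(n)$ for every $R$. This contradicts $a<\alpha^*$. ∎

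### 5.3. Hierarchical models and other examples

Consider the complete binary tree of height $h$, with $n=2^h$ leaves. Put the same strictly positive transition matrix $M$ on every edge, and draw the root from its stationary distribution. Let $I_j$ be the mutual information between the two sets of leaves below the children of a vertex at height $j$. Adding a level passes these two sets through independent channels, so $I_1\ge I_2\ge\cdots$. Write $I_\infty$ for the limit.

Ancestral reconstruction is *solvable* if, for some two root states, the total variation distance between the conditional laws of the leaves does not tend to zero with $h$.

**Corollary 5.5.** *Suppose $\alpha I_j\ne1$ for all $j$, and let $k(\alpha)=\#\{j:\alpha I_j>1\}$. Then $\mathcal P_\alpha$ consists of the leaf sets of the subtrees of height $\min(k(\alpha),h)$, and*
$$e(\alpha)\ \longrightarrow\ e_\infty(\alpha)=\sum_{j>k(\alpha)}2^{-j}I_j.$$
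*Moreover, $I_\infty>0$ if and only if ancestral reconstruction is solvable. If $M$ is invertible, the threshold in Theorem 5.4 is $\alpha^*=1/I_\infty$.*

*Proof.* Write $k=k(\alpha)$. By induction on $j\le k$, each subtree of height $j$ lies in one block. Indeed, if its two halves lay in different blocks, merging these would change the cost by at most $1-\alpha I_j<0$.

Suppose a block contains $t\ge2$ subtrees of height $k$. Their total correlation is a sum of $t-1$ mutual informations, one for each branching vertex above them. Each is at most $I_{k+1}<1/\alpha$, which contradicts cohesion. This identifies $\mathcal P_\alpha$. The same decomposition gives
$$\mathrm{TC}(\mathcal P_\alpha)=\sum_{k<j\le h}n2^{-j}I_j.$$
For invertible $M$, suppressing the root gives a model satisfying (A2), and the value of $\alpha^*$ follows.

Let $W$ and $W'$ be the leaf variables below the two children of the root. They are independent and identically distributed given the root. So reconstruction is solvable from $(W,W')$ exactly when it is solvable from $W$. If it is not, then $I_h\le I(Y_{\rm root};W)\to0$. If it is, there are events $E$ for which
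$$\mathrm{Cov}\big(1_E(W),1_E(W')\big)=\mathrm{Var}\,\mathbb P(W\in E\mid Y_{\rm root})$$
stays bounded away from zero. Pinsker's inequality then gives $I_\infty>0$. ∎

Level $j$ of the hierarchy is thus learned abruptly, at $(\log n)/I_j$ samples. For the Ising model we can describe the overall shape of this staircase.

**Corollary 5.6.** *Let $M$ be the binary symmetric channel with correlation $\theta\in(0,1)$, and put $\lambda=2\theta^2$.*

- *If $\lambda<1$, then $e_\infty(\alpha)\asymp\alpha^{-1-\gamma}$ as $\alpha\to\infty$, where $\gamma=\dfrac{\log2}{2\log(1/\lambda)}$.*
- *If $\lambda=1$, then $e_\infty(\alpha)=\exp(-\Theta(\sqrt\alpha))$ as $\alpha\to\infty$.*
- *If $\lambda>1$, then $e_\infty(\alpha)=0$ for $\alpha>\alpha^*$, and $\dfrac{\lambda^2}{4(\lambda-1)^2}\le\alpha^*\le\dfrac{2\lambda^2}{(\lambda-1)^2}$.*

*Proof.* We use the standard recursion for posterior means; see [4]. Code the states as $\pm1$. For a vertex at height $j$, let $x$ and $y$ be its conditional means given the leaves below its left and right child. The joint law of these two sets of leaves has density $1+xy$ with respect to the product of their marginals.

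Take expectations under this product, so that $x$ and $y$ are independent and symmetric. Let $u_j=\mathbb Ex^2$. This is non-increasing in $j$ by data processing, and $u_1=\theta^2$. Averaging over the sign of $y$ gives
$$\tfrac12u_j^2\le I_j=\mathbb E[(1+xy)\log(1+xy)]\le u_j^2$$
and
$$u_{j+1}=\theta^2\,\mathbb E\frac{(x+y)^2}{1+xy}=\theta^2\,\mathbb E\Big[x^2+y^2-x^2y^2\,\frac{2-x^2-y^2}{1-x^2y^2}\Big].$$
The last fraction lies in $[1,2]$, so
$$\lambda u_j(1-u_j)\le u_{j+1}\le\lambda u_j(1-u_j/2).$$

For $\lambda<1$ this gives $u_j\asymp\lambda^j$, and hence $k(\alpha)=\log\alpha/(2\log(1/\lambda))+O(1)$. For $\lambda=1$ it gives $u_j\asymp1/j$, and hence $k(\alpha)\asymp\sqrt\alpha$. For $\lambda>1$, together with monotonicity, it gives $1-1/\lambda\le\lim u_j\le2(1-1/\lambda)$. Substitute these in Corollary 5.5. ∎

The next two examples show how noise changes the information that matters.

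**Example 5.7.** Suppose a tree model is observed without noise, and no edge $uv$ has $\alpha I(u;v)=1$. By (1), an edge with $\alpha I(u;v)>1$ lies within a block. By cohesion and data processing, no block meets both sides of any other edge. So $\mathcal P_\alpha$ consists of the components formed by the edges with $\alpha I(u;v)>1$. Pairwise mutual informations determine the whole curve, as one expects from the Chow–Liu method [3].

**Example 5.8.** Let $X$ be a stationary hidden Markov chain with positive hidden transitions. Let $H_0$ be its marginal entropy and $\bar H<H_0$ its entropy rate. The chain rule gives $H(S)\ge H_0+(|S|-1)\bar H$, so
$$\Phi_\alpha(\mathcal P)\ge n(\alpha\bar H+1)+|\mathcal P|\big(\alpha(H_0-\bar H)-1\big).$$
Equality holds for the partition into singletons, and holds up to $o(n)$ for the partition with one block. Hence $\mathcal P_\alpha$ consists of singletons when $\alpha<1/(H_0-\bar H)$, and has $o(n)$ blocks above this value.

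By (1), $\alpha\,\mathrm{TC}(\mathcal P_\alpha)\le|\mathcal P_\alpha|$. So the limiting risk drops from $H_0-\bar H$ to zero in a single jump. Its location is set by the information between one observation and its entire past. Unless $X$ is itself a Markov chain, this strictly exceeds the information between two neighbors.

## 6. Generalization to hidden Markov random fields

Section 4 used the tree only through the bound on the size of balls, Lemma 3.3, and inequality (3) with $\delta_K\to0$. These properties also hold for many graphs with cycles.

Let $Y$ be a Markov random field on a graph with $n$ vertices and degrees at most $\Delta$. Let each $X_i\in[r]$ be obtained from $Y_i$ through an arbitrary channel, independently over $i$. Fix sequences $\psi_L\to0$ and $\gamma_K\to0$, and assume:

- **(AG1)** Each state of $Y_i$ has conditional probability at least $\beta$ given all the other $Y_j$.
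- **(AG2)** If $A$ and $A'$ are at distance greater than $L$, then $|\mathbb P(y_A\mid y_{A'})-\mathbb P(y_A)|\le|A||A'|\psi_L$.
- **(AG3)** For every $K$, deleting at most $\gamma_Kn$ edges leaves components with at most $K$ vertices.

Condition (AG3) holds for boxes in $\mathbb Z^d$ and for bounded-degree planar graphs [18]. It also holds for bounded-degree graphs excluding a fixed minor, by repeated use of the separators of [2].

**Theorem 6.1.** *Under (AG1)–(AG3), Theorems 4.2 and 4.4 hold for the distribution of $X$.*

*Proof.* Use the graph distance. The bound on balls is unchanged. Let $A$ and $A'$ have at most $k$ vertices in total and be at distance greater than $L$. By (AG1) and (AG2),
$$\mathbb P(y_A,y_{A'})\le(1+k^2\beta^{-k}\psi_L)\,\mathbb P(y_A)\mathbb P(y_{A'}).$$
Applying this fewer than $k$ times and then passing through the channels proves Lemma 3.3.

Let $\mathcal B_K$ consist of the components in (AG3). Each is separated from its complement by its endpoints of deleted edges. So (3) holds with $\delta_K=2\gamma_K\log(1/\beta)$. The proofs of Proposition 3.5 and of Section 4 now apply unchanged. ∎
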